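# The critical dimension of Galerkin reduced models for minimum-compliance topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Galerkin model underestimates compliance, and an optimizer can exploit the error. On-the-fly model reduction guards against this with trust regions and repeated full solves. We determine how large a model must be to have the correct global optimum without such safeguards. We consider single-load compliance minimization in two- and three-dimensional isotropic elasticity as the filter length $r$ tends to zero. The void stiffness is positive, the volume constraint is binding, and the penalization exponent exceeds the Bendsøe–Sigmund bulk threshold.

When the design grid resolves the filter, a fixed model with $O(r^{-d})$ unknowns suffices. At every design, its error is at most a small multiple of its own optimality gap, plus a vanishing term. Conversely, whenever the convex relaxation is inexact, every Galerkin model with fewer than $cr^{-d}$ unknowns has the wrong optimal value, however its basis is chosen.

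For bilinear elements in plane stress, with exponent 3 and Poisson ratio 0.3, the constants are explicit. Cone filters with radius between 1.15 and 2 element widths give convergence to the true black-and-white optimum, and so do Helmholtz filters with radius at least 2. A cone radius of 1.06 can fail.

## 1. Introduction

The cost of topology optimization is dominated by finite element solves. A natural remedy is to replace the finite element space by a much smaller one, built from earlier solutions [5, 8] or from a coarse mesh [13]. The difficulty is that a Galerkin model is always too stiff, so a compliance minimizer is rewarded for finding designs that the model cannot resolve. This produces the artifacts of multiresolution methods [9]. In the finite element model itself it produces checkerboards [6, 15].

Yano, Huang and Zahr [18] confine the reduced-order model (ROM) to a trust region and rebuild it from a full solve at every step. Their analysis concerns convergence to critical points. It leaves open whether the trust region is intrinsically needed, and at what dimension a ROM begins to represent the optimization problem as a whole. They also note that the available convergence theory does not cover their element-averaged Helmholtz filter.

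That theory [4, 14] fixes the filter radius and refines the mesh, so the number of unknowns per filter volume tends to infinity. Practical computations use only a few elements per filter radius, and ROMs use far fewer unknowns still. In that regime the model error need not tend to zero uniformly over the designs, and the optimizer searches over all of them.

The first contribution of this work is an error estimate that uses no residual (Theorem 1). Suppose the model contains a coarse finite element space whose mesh size is a small fixed multiple of the filter length $r$. Then its error at any design is bounded by a fraction of the reduced optimality gap, plus a term that vanishes with $r$. The reason is that unresolved variations of a filtered density require gray material, which costs more compliance than the model error can hide.

The second contribution is the critical dimension. Such coarse spaces have dimension $O(r^{-d})$, and their minimizers are asymptotically optimal for the exact problem. The required mesh ratio does not depend on the load, the domain or the void stiffness (Theorem 2). Any space of dimension $o(r^{-d})$ is blind to the penalization: its optimal value is asymptotically at most that of the convex variable-thickness problem (Theorem 3). The order $r^{-d}$ is therefore sharp whenever that relaxation is inexact.

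The third contribution is an explicit Fourier criterion for bilinear elements. It covers the filter of [18]. For standard material parameters it locates the onset of convergence for cone filters between 1.06 and 1.15 element widths (Theorem 4). We know of no earlier convergence proof for these discretizations at a fixed ratio of filter radius to mesh size.

All results concern one load, fixed positive void stiffness and the limit $r\to0$, under Assumptions 1 and 2 below. The proofs use the Hashin–Shtrikman variational principle [10] in its Fourier form [1, 2]. The exponent threshold is that of Bendsøe and Sigmund [3]. The rounding step in Theorem 3 is of Shapley–Folkman type [16], and the counterexample in Theorem 4 adapts the computation of Díaz and Sigmund [6].

Section 2 states the problem. Section 3 introduces the reduced models and the error estimate. Section 4 gives the critical dimension and the explicit thresholds, and Section 5 concludes. Proofs are in the appendices.

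## 2. Density-based topology optimization with filtering

### 2.1. Linear elasticity

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $e(u)$ be the symmetric gradient. The displacement space $\mathcal U$ is a closed subspace of $H^1(\Omega)^d$ that contains $H^1_0(\Omega)^d$ and on which $\|e(u)\|_{L^2}$ is equivalent to the $H^1$ norm. The load is any $f\in\mathcal U'$.

The solid has an isotropic tensor $\mathbb C$ with unit Young's modulus and Lamé constants $\mu>0$, $\lambda\ge0$. We write $|\xi|^2=\mathbb C\xi:\xi$ for strains and $|\tau|_*^2=\mathbb C^{-1}\tau:\tau$ for stresses. The symbol $\|\cdot\|$ denotes the corresponding $L^2$ norms. Set
$$\kappa=\lambda+2\mu/d,\qquad c_L=\lambda+2\mu,\qquad g_*=\kappa/c_L .$$

Fix $\rho_l\in(0,1)$. A stiffness field $a:\Omega\to[\rho_l,1]$ has compliance
$$\mathcal C(a)=\max_{u\in\mathcal U}\Big\{2f(u)-\int_\Omega a|e(u)|^2\Big\}.\tag{1}$$
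The material law is $\alpha(\rho)=\rho_l+(1-\rho_l)\rho^p$ with $p>1$. We write $\alpha_1$ for the same law with exponent one, and set $\beta=1/(1-\rho_l)$.

### 2.2. Density filter

We consider a sequence of cubic grids of spacing $h_j$, each of which tiles $\Omega$. A design is an element-wise constant $\psi:\Omega\to[0,1]$, extended by zero outside $\Omega$. A linear filter maps it to an element-wise constant density $\rho$.

**Assumption 1 (Filter).** There are lengths $r_j\to0$, a constant $C_F$, and even probability kernels $F_j$ on $h_j\mathbb Z^d$ such that:

1. $h_j\le C_Fr_j$ and $\sum_z|z|F_j(z)\le C_Fr_j$;
2. $\sum_y|F_j(y+z)-F_j(y)|\le C_F|z|/r_j$ for all lattice vectors $z$;
3. $0\le\rho\le1$, and $\rho-F_j*\psi\to0$ uniformly on compact subsets of $\Omega$, uniformly in $\psi$.

The *cone filter* of radius $R$ has weights proportional to $(R-|z|)_+$, renormalized at the boundary. The *Helmholtz filter* of [18] solves $-r^2\Delta\phi+\phi=\psi$ with Neumann conditions and bilinear elements, and then averages the nodal values on each element. Its conventional radius is $R=2\sqrt3\,r$ [11].

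**Lemma 1.** *If $r_j\to0$, Assumption 1 holds for cone filters with $r_j=R_j\ge h_j$, and for Helmholtz filters with $d=2$ and $r_j\ge h_j/\sqrt3$.*

*Proof.* See Appendix A.

### 2.3. Optimization problem and its relaxations

A function with values in $[0,1]$ is *admissible* if its integral is at most a given $V\in(0,|\Omega|)$. All minima over designs or densities are taken over admissible ones. The exact objective on grid $j$ is $J_j(\psi)=\mathcal C(\alpha(\rho))$. The black-and-white optimum and the convex optimum are
$$J_0=\inf_{|E|\le V}\mathcal C(\alpha(1_E)),\qquad J_c=\min_\theta\mathcal C(\alpha_1(\theta))\le J_0,$$
where $E\subset\Omega$ and $\theta$ are measurable.

**Assumption 2 (Problem).** The volume constraint is binding, in the sense that $J_0>\mathcal C(1)$, and
$$s:=1-1/p-g_*>0 .$$

With Poisson ratio $\nu$, the second condition reads $p>2/(1-\nu)$ in plane stress and $p>3(1-\nu)/(2-4\nu)$ in three dimensions. Both hold for $p=3$, $\nu=0.3$. Assumptions 1 and 2 are in force throughout.

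We recall the classical relaxation. For a unit vector $n$, let
$$\Gamma(n)\tau:\tau=\frac{|\tau n|^2-(\tau n\cdot n)^2}{\mu}+\frac{(\tau n\cdot n)^2}{c_L},$$
so that $0\le\Gamma(n)\le\mathbb C^{-1}$. If $\tau$ has eigenvalues $\tau_i$, then
$$g(\tau):=\min_n\Gamma(n)\tau:\tau=\min_i\tau_i^2/c_L\le g_*|\tau|_*^2.\tag{2}$$
The equality uses $\mu\le c_L$, and the inequality uses $\mathbb C\le d\kappa\,\mathrm{Id}$. Define
$$W(\theta,\xi)=|\xi|^2-(1-\theta)\max_\tau\{2\tau:\xi-\beta|\tau|_*^2+\theta g(\tau)\},\tag{3}$$
$$\bar J(\theta)=\max_{u\in\mathcal U}\Big\{2f(u)-\int_\Omega W(\theta,e(u))\Big\}.\tag{4}$$

**Proposition 1** ([1, Chapter 2 and Section 4.1], [2, 12]; see also [17]). *The number $W(\theta,\xi)$ is the maximum of $A\xi:\xi$ over effective tensors $A$ of composites of $\mathbb C$ and $\rho_l\mathbb C$ with solid fraction $\theta$. In particular it is convex in $\xi$. Moreover $J_0=\min_\theta\bar J(\theta)$, and the minimum is attained.*

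By (2),
$$W(\theta,\xi)\ge a_*(\theta)|\xi|^2,\qquad a_*(\theta):=1-\frac{1-\theta}{\beta-g_*\theta},\tag{5}$$
with equality when $\xi$ is a multiple of the identity.

**Example 1 (Uniform tension).** Let $\Omega=\prod_i(0,\ell_i)$ and $\mathcal U=\{u:u_i=0\text{ on }x_i=0\}$. Take $f(v)=\int\operatorname{div}v$ and $V=\bar\theta|\Omega|$.

**Lemma 2.** *We have $J_c<J_0$ if every minimizer $\theta$ of the convex problem has nonsingular stress on a subset of $\{0<\theta<1\}$ of positive measure. In Example 1,*
$$J_c\le\frac{|\Omega|}{\kappa\alpha_1(\bar\theta)}<\frac{|\Omega|}{\kappa a_*(\bar\theta)}\le J_0 .$$

*Proof.* See Appendix D.

## 3. Projection-based model reduction

### 3.1. Galerkin reduced-order model

A subspace $\mathcal U_j\subset\mathcal U$ defines a reduced objective $m_j(\psi)$ by restricting the maximum in (1) to $\mathcal U_j$. If $u$ is the exact state, then
$$J_j(\psi)-m_j(\psi)=\min_{v\in\mathcal U_j}\int_\Omega\alpha(\rho)|e(u-v)|^2\ge0.\tag{6}$$
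Any high-dimensional model containing $\mathcal U_j$ has its objective between $m_j$ and $J_j$. Our error bounds therefore also hold relative to such a model.

**Assumption 3 (Resolution $H_j$).** There are $H_j\ge h_j$ with $H_j\to0$ and a constant $C_A$ such that:

1. $\operatorname{dist}(u,\mathcal U_j)\to0$ for every $u\in\mathcal U$;
2. for every compact $K\subset\Omega$ and all large $j$, each smooth $w$ supported in $K$ has an approximant $\tilde w\in\mathcal U_j$, supported within distance $C_AH_j$ of $\operatorname{supp}w$, with
$$\|e(w-\tilde w)\|+H_j^{-1}\|w-\tilde w\|\le C_AH_j\|\nabla e(w)\|.$$

Condition 2 is the usual finite element interpolation estimate. Both conditions survive any enrichment by snapshots.

### 3.2. Error estimation

**Theorem 1.** *There are $b_1,C>0$, depending only on $d,\lambda/\mu,p,\rho_l,C_F,C_A$, with the following property. Suppose Assumption 3 holds with $H_j\le br_j$ and $0<b\le b_1$. Then there are $\epsilon_j\to0$ such that, for every admissible design,*
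$$0\le J_j(\psi)-m_j(\psi)\le Cb\,\big(m_j(\psi)-\min m_j\big)+\epsilon_j .$$

*Proof.* See Appendix B.

**Remark 1.** An error-aware trust region is a sublevel set of an error indicator [18]. By Theorem 1, the reduced optimality gap is itself such an indicator. A descent method never leaves its sublevel sets, so the constraint need not be imposed. The estimate applies to local minimizers and intermediate iterates as well as to global minimizers.

## 4. Reduced models that need no trust region

### 4.1. The critical dimension

We call the spaces $\mathcal U_j$ *faithful* if $\min m_j\to J_0$ and every admissible sequence with $m_j(\psi_j)-\min m_j\to0$ satisfies
$$J_j(\psi_j)\to J_0,\qquad\int_\Omega\rho_j(1-\rho_j)\to0 .$$
Appendix B shows that $\min J_j\to J_0$. Minimizing a faithful model therefore solves the exact problem asymptotically.

**Theorem 2.** *There is $b_0>0$, depending only on $d,\lambda/\mu,p,C_F,C_A$, such that spaces satisfying Assumption 3 with $H_j\le b_0r_j$ are faithful.*

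*Proof.* See Appendix C.

Suppose $h_j\le b_0r_j$. Choose a multiple $H_j$ of $h_j$ in $[b_0r_j/2,b_0r_j]$, and take the multilinear finite element functions of that spacing supported in $\Omega$. Add a slowly growing number of vectors to ensure Assumption 3.1. This gives faithful spaces of dimension $O(r_j^{-d})$. The next theorem shows that no choice of basis lowers this order when $J_c<J_0$.

**Theorem 3.** *For every $\epsilon>0$ there is $c>0$, depending on $\epsilon$ and the problem data, such that any subspaces with $\dim\mathcal U_j\le cr_j^{-d}$ satisfy*
$$\limsup_j\ \min m_j\le J_c+\epsilon .$$
*In particular, if $J_c<J_0$, there is $c>0$ such that all faithful spaces satisfy $\liminf_j r_j^d\dim\mathcal U_j\ge c$.*

*Proof.* See Appendix D.

**Remark 2.** The spaces in Theorem 3 may be chosen adaptively and may contain the optimal state. Consider a method that gains a bounded number of basis vectors per full solve and certifies optimality through the lower bound $\min m_j$. For a fixed tolerance below $J_0-J_c$, it needs at least a constant times $r_j^{-d}$ solves.

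### 4.2. Explicit thresholds for bilinear elements

Let $d=2$, and let $\mathcal U_j$ consist of the bilinear finite element functions in $\mathcal U$ on the design grid. We assume that these spaces satisfy Assumption 3.1, as they do when the grid resolves the supports.

In grid units, let $\hat F$ and $\hat G$ be the Fourier symbols of the kernels $F_j$ and $F_j^2$, and let $G_0=\sum_zF_j(z)^2$. For $k\in[-\pi,\pi]^2\setminus\{0\}$, put
$$x=\sin^2\tfrac{k_1}2,\qquad y=\sin^2\tfrac{k_2}2,\qquad \omega=\tfrac13\big(1+\tfrac{\mu}{c_L}\big),\qquad D=\frac{\omega xy}{x+y-(2-\omega)xy}.$$
Set $D(0)=0$. Let $c_p=1/3$ if $p=3$, and $c_p=0$ otherwise.

**Lemma 3.** *Suppose $\frac12\|F_j(\cdot+z)-F_j\|_{\ell^1}\le\eta<1$ for all $j$ and all unit grid shifts $z$. Suppose also that, for some $\delta\in(0,s]$ and all $j,k$,*
$$(s-\delta)(1-\hat F^2)+c_p(G_0-\hat G\hat F)\ge g_*D\hat F^2.\tag{7}$$
*Then the bilinear spaces are faithful.*

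**Theorem 4.** *Consider plane stress with $p=3$ and $0\le\nu\le0.3$. For every $\rho_l\in(0,1)$, the bilinear spaces are faithful*

*(a) with Helmholtz filters of radius $R_j\ge2h_j$, $R_j\to0$;*

*(b) with cone filters of fixed ratio $R_j/h_j\in[1.15,2]$.*

*In contrast:*

*(c) with cone filters of fixed ratio $R_j/h_j\in[1,1.06]$, they are not faithful in Example 1 when $\bar\theta=1/2$, $\nu=0.3$ and $\rho_l\le10^{-3}$.*

*Proofs.* See Appendix E.

**Remark 3.** The benchmarks in [18] use $R/h=7.2$, $8$ and $3$, all in the range of (a). In cases (a) and (b), the proof shows that the mean square density jump between neighboring elements tends to zero along near-minimizers. Checkerboards therefore occupy a vanishing area.

**Remark 4.** Faithfulness does not come from uniform accuracy. At $R/h=1.15$ the bilinear model still gives a filtered checkerboard the arithmetic mean of its bulk stiffnesses (Appendix E), which exceeds the true effective value. That error persists as $h\to0$, but such designs are not competitive.

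## 5. Conclusion

Under Assumptions 1 and 2, a bounded number of unknowns per filter volume makes a Galerkin model safe to optimize without a trust region, provided the design grid resolves the filter. When the convex relaxation is inexact, that many unknowns are also necessary. Small snapshot bases thus need a safeguard such as that of [18], however well the snapshots are chosen. Standard bilinear discretizations lie on the safe side of the threshold at very small filter radii.

We give no rate for the vanishing terms and no algorithm for global minimization of the reduced problem. Multiple loads, other objectives and the exact critical cone radius are not addressed.

## Appendix A. Properties of the filter

*Proof of Lemma 1.* The cone kernel has support of radius $R$, and its adjacent differences are $O(h^{d+1}R^{-d-1})$. This gives conditions 1 and 2. Away from the boundary, $\rho=F*\psi$.

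The off-diagonal entries of the Helmholtz element matrix are $-r^2/6+h^2/18$ and $-r^2/3+h^2/36$. They are nonpositive for $r^2\ge h^2/3$, and the row sums are positive. The maximum principle gives $0\le\rho\le1$ and a probability kernel $F$ on the infinite lattice. With $x,y$ as in Section 4.2 and $M(x)=1-2x/3$, its symbol is
$$\hat F=\frac{(1-x)(1-y)}{M(x)M(y)+4(r/h)^2\,(xM(y)+yM(x))}.\tag{8}$$
Expanding at $k=0$ gives $\sum|z|^2F(z)=4r^2+h^2/3$, which proves condition 1.

Let $x_0$ be a node at distance $\ell$ from $\partial\Omega$. The nodal values of $(|\cdot-x_0|^2+4r^2)/\ell^2$ form a supersolution at interior nodes and are at least one on the boundary. Hence the Neumann and lattice solutions differ at $x_0$ by at most $4r^2/\ell^2$. This proves condition 3.

Condition 2 is trivial for $r\le h$. In general,
$$F=B*(1-q)\sum_{n\ge0}q^nP^{*n},\qquad B=(\tfrac14,\tfrac12,\tfrac14)^{\otimes2},\qquad 1-q\asymp h^2/r^2,\tag{9}$$
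where $P$ is a lazy symmetric random walk. For $r\ge h$ its axial step probabilities are bounded below. The standard random-walk estimate then bounds the adjacent differences of $P^{*n}$ in $\ell^1$ by $C(n+1)^{-1/2}$. Summation gives $Ch/r$. ∎

Write $\Delta_zv=v(\cdot+z)-v$, and let $\gamma=\rho(1-\rho)$ be the grayness. If $h_j\le H_j\le br_j$, Assumption 1 gives, on each compact subset and for large $j$,
$$|\Delta_z\rho_j|\le\eta:=2C_Fb\qquad(|z|\le H_j).\tag{10}$$
For $1\ge\rho\ge\rho'\ge0$ we have $\gamma+\gamma'\ge(\rho-\rho')(1-\rho+\rho')$. Therefore
$$|\rho-\rho'|\le\eta<1\quad\Longrightarrow\quad(\rho-\rho')^2\le\frac\eta{1-\eta}(\gamma+\gamma').\tag{11}$$

Finally, let $|E|\le V$ and let $\psi_j$ be the element averages of $1_E$. Then $\rho_j\to1_E$ in measure, so $J_j(\psi_j)\to\mathcal C(\alpha(1_E))$. Thus
$$\limsup\min m_j\le\limsup\min J_j\le J_0.\tag{12}$$

## Appendix B. Proof of the error estimate

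Let $w\in H^1$ be supported in a fixed compact subset of $\Omega$. Mollify it at scale $H_j$ and apply Assumption 3.2. The gradient of the mollifier has zero mean, so we obtain $\tilde w\in\mathcal U_j$, supported within $CH_j$ of $\operatorname{supp}w$, with
$$\|e(w-\tilde w)\|\le C\sup_{|z|\le H_j}\|\Delta_ze(w)\|,\qquad\|w-\tilde w\|\le CH_j\|e(w)\|.\tag{13}$$
A *cutoff* means a smooth, compactly supported function with values in $[0,1]$.

**Lemma 4.** *Let Assumption 3 hold. Let $\psi_j$ be any designs, with stiffnesses $a_j=\alpha(\rho_j)$ and exact states $u_j$. Along a subsequence:*

*(i) $|e(u_j)|^2$ is equi-integrable;*

*(ii) for each cutoff $\varphi$, uniformly in $|z|\le H_j$,*
$$\|\varphi\Delta_ze(u_j)\|^2\le\rho_l^{-2}\|\varphi(\Delta_za_j)e(u_j)\|^2+o(1);$$

*(iii) $\displaystyle\limsup_j(J_j-m_j)(\psi_j)\le C\sup_\varphi\limsup_j\sup_{|z|\le H_j}\|\varphi\Delta_ze(u_j)\|^2$.*

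*Proof.* We may assume $u_j\rightharpoonup u$.

(i) We use the decomposition lemma [7], followed by a cutoff near the boundary. Along a subsequence it gives $w_j\rightharpoonup0$ in $H_0^1$ such that $|\nabla w_j|^2$ is equi-integrable and $y_j=u_j-u-w_j$ has $\nabla y_j\to0$ in measure. Testing the state equation with $y_j$ gives
$$\int a_j|e(y_j)|^2=f(y_j)-\int a_j\mathbb Ce(u+w_j):e(y_j)\to0 .$$
Thus $u_j$ differs from $u+w_j$ by a strongly null sequence.

(ii) Subtract the state equation from its translate and test with $\varphi^2\Delta_zu_j$. Locally, $\Delta_zu_j\to0$ in $L^2$ and $\Delta_zf\to0$ in $H^{-1}$. Hence
$$\rho_l\|\varphi\Delta_ze(u_j)\|^2\le\|\varphi(\Delta_za_j)e(u_j)\|\,\|\varphi\Delta_ze(u_j)\|+o(1),$$
which gives (ii).

(iii) Write $u_j=u+\varphi(u_j-u)+(1-\varphi)(u_j-u)$. Assumption 3.1 handles the first term, and (13) handles the second. By (i) and Rellich's theorem, the third has arbitrarily small limiting energy when $\varphi=1$ outside a set of small measure. Now use (6). ∎

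Define
$$t(\rho)=\beta\,\frac{1-\rho^{p-1}}{1-\rho^p}\ge1-\frac1p=g_*+s,\tag{14}$$
extended continuously to $\rho=1$. The inequality follows from concavity of $v\mapsto v^{1-1/p}$. Direct calculation gives
$$a_*(\rho)-\alpha(\rho)=\frac{\rho(1-\rho^p)(t(\rho)-g_*)}{\beta(\beta-g_*\rho)}\ge\frac{s\gamma}{\beta^2}.\tag{15}$$

*Proof of Theorem 1.* Take any admissible $\psi_j$, and set $I_j=\int\gamma_j|e(u_j)|^2$. Since $\int\rho_j\le V+o(1)$, a multiple $(1-o(1))\rho_j$ is admissible. Apply Proposition 1, inequality (5), and the complementary energy principle with the stress $a_j\mathbb Ce(u_j)$. This gives
$$J_0\le\int\frac{a_j^2}{a_*(\rho_j)}|e(u_j)|^2+o(1).$$
By (15),
$$J_j(\psi_j)-J_0\ge\rho_ls\beta^{-2}I_j-o(1).\tag{16}$$
This step does not use Assumption 3. Together with (12), it shows $\min J_j\to J_0$.

Next choose $b_1$ so that $\eta\le\rho_l/(2p)$ in (10). Write $e=e(u_j)$, and let primes denote translation by $z$. Use (11), distinguishing the cases $\gamma\ge\gamma'$ and $\gamma<\gamma'$:
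$$|\Delta_z\rho|^2|e|^2\le4\eta\gamma|e|^2+8\eta\gamma'|e'|^2+2\eta^2|\Delta_ze|^2.$$
Insert this into Lemma 4(ii), use $|\Delta_za_j|\le p|\Delta_z\rho_j|$, and absorb the last term. We get
$$\|\varphi\Delta_ze(u_j)\|^2\le24(p/\rho_l)^2\eta I_j+o(1).$$
Along a subsequence on which $I_j$ converges, Lemma 4(iii) and (16) now yield
$$(J_j-m_j)(\psi_j)\le C'b\,(J_j(\psi_j)-J_0)+o(1).$$
Every subsequence of every admissible sequence has a further subsequence of this kind. The $o(1)$ is therefore uniform in $\psi$.

Decrease $b_1$ so that $C'b\le1/2$. By (12), $J_j-J_0\le(J_j-m_j)+(m_j-\min m_j)+o(1)$. Absorbing the first term proves the theorem. ∎

## Appendix C. Proof of faithfulness

For any admissible sequence we may pass to a subsequence with $\rho_j\rightharpoonup\theta$ and $\gamma_j\rightharpoonup\bar\gamma$ weakly-\*. Then $\theta$ is admissible and
$$(\rho_j-\theta)^2\rightharpoonup\theta(1-\theta)-\bar\gamma\ge0.\tag{17}$$

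**Property (P).** There is $\delta>0$ such that the following holds for every such sequence, every closed axis-parallel cube $Q\subset\Omega$, and every symmetric matrix $\tau$. There are $w_j\in\mathcal U_j$, supported in $Q$, with $w_j\rightharpoonup0$ and
$$\liminf_j\int_Q\big[2(\theta-\rho_j)\tau:e(w_j)-|e(w_j)|^2+t(\rho_j)\gamma_j|\tau|_*^2\big]\ge\int_Q\big[\theta(1-\theta)g(\tau)+\delta\bar\gamma|\tau|_*^2\big].$$

**Lemma 5.** *Under Assumption 3.1 and (P), $\min m_j\to J_0$. Moreover $\int\gamma_j\to0$ whenever $m_j(\psi_j)-\min m_j\to0$.*

*Proof.* We have $(1-\rho)^2/(1-\alpha(\rho))=\beta(1-\rho)-t(\rho)\gamma$. Young's inequality therefore gives
$$-\alpha(\rho)|\xi|^2\ge-|\xi|^2+2(1-\rho)\tau:\xi-\big(\beta(1-\rho)-t(\rho)\gamma\big)|\tau|_*^2 .$$
Let $\tau$ be constant on finitely many disjoint cubes and zero elsewhere. Fix $u\in\mathcal U$. Test $m_j$ with a strong approximation of $u$ plus the sum of the correctors from (P). The correctors are weakly null and have disjoint supports, so
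$$\liminf m_j(\psi_j)\ge2f(u)-\|e(u)\|^2+\int(1-\theta)\big[2\tau:e(u)-\beta|\tau|_*^2+\theta g(\tau)\big]+\delta\int\bar\gamma|\tau|_*^2 .$$
By density this holds for every $\tau\in L^2$.

Choose $u$ maximizing (4), and $\tau$ maximizing (3) at $\xi=e(u)$. The latter problem is uniformly strongly concave, because $\beta>1$ and $\Gamma(n)\le\mathbb C^{-1}$. So $\tau\in L^2$, and $\tau\ne0$ wherever $e(u)\ne0$. For near-minimizers, (12) and Proposition 1 give
$$J_0\ge\liminf m_j(\psi_j)\ge\bar J(\theta)+\delta\int\bar\gamma|\tau|_*^2\ge J_0 .$$
Thus $\min m_j\to J_0$, the density $\theta$ is optimal, and $\bar\gamma=0$ outside $Z=\{e(u)=0\}$. By (17), it remains to show that $\theta=0$ on $Z$. We use two observations.

First, changing $\theta$ on $Z$ does not change $\bar J$. Indeed, the two concave functionals in (4) differ by $O(\epsilon^2)$ at $u+\epsilon v$, so $u$ maximizes both.

Second, $W(\theta,\xi)$ is strictly increasing in $\theta\in[0,1)$ for $\xi\ne0$. Rescaling $\tau$ in (3) shows this:
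$$W=|\xi|^2-\max_\tau\Big\{2\tau:\xi-g(\tau)-\frac{\beta|\tau|_*^2-g(\tau)}{1-\theta}\Big\}.$$

Suppose $\int_Z\theta>0$. Then $\theta'=\theta1_{\Omega\setminus Z}$ is optimal, and $\theta''=\theta'+\epsilon(1-\theta')$ is admissible for small $\epsilon$. Monotonicity gives $\bar J(\theta'')=J_0$. Strict monotonicity forces $\theta''=1$ wherever its maximizing displacement has nonzero strain. The first observation then gives $J_0=\bar J(1)=\mathcal C(1)$, contrary to Assumption 2. ∎

*Proof of Theorem 2.* We verify (P). Take $\eta=2C_Fb_0\le1/2$. Extend $\zeta_j=(\theta-\rho_j)|_Q$ periodically. Let $w_j^\#$ be the periodic, mean-zero maximizer of
$$\mathcal E_j(w)=\int_Q\big[2\zeta_j\tau:e(w)-|e(w)|^2\big].$$
Since $\zeta_j\rightharpoonup0$, we have $w_j^\#\rightharpoonup0$. Fourier expansion gives
$$\mathcal E_j(w_j^\#)=|Q|\sum_{k\ne0}|\hat\zeta_j(k)|^2\,\Gamma(k/|k|)\tau:\tau\ge g(\tau)\|\zeta_j\|^2-o(1).$$

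The strain $e(w_j^\#)$ is an orthogonal projection of $\zeta_j\mathbb C^{-1}\tau$, and this projection commutes with translations. By (10) and (11), uniformly for $|z|\le H_j$,
$$\|\Delta_ze(w_j^\#)\|^2\le|\tau|_*^2\|\Delta_z\zeta_j\|^2\le4\eta|\tau|_*^2\int_Q\bar\gamma+o(1).$$
The Calderón–Zygmund inequality also bounds $e(w_j^\#)$ in $L^4$.

Choose cutoffs $\varphi_j$ in the interior of $Q$ that increase to one sufficiently slowly. Then $\|e(\varphi_jw_j^\#-w_j^\#)\|\to0$. Apply (13) to $\varphi_jw_j^\#$. This gives weakly null $w_j\in\mathcal U_j$ supported in $Q$. Since $w_j^\#$ maximizes the quadratic functional,
$$\mathcal E_j(w_j)=\mathcal E_j(w_j^\#)-\|e(w_j-w_j^\#)\|^2\ge g(\tau)\|\zeta_j\|^2-C\eta|\tau|_*^2\int_Q\bar\gamma-o(1).$$
Here $C$ depends only on $d,\lambda/\mu,C_A$. By (2), (14) and (17), property (P) holds with $\delta=s-C\eta$. This is positive for small $b_0$.

For near-minimizers, Lemma 5 and (11) give $\Delta_z\rho_j\to0$ locally in $L^2$, uniformly in $|z|\le H_j$. The three parts of Lemma 4 then give $(J_j-m_j)(\psi_j)\to0$. ∎

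## Appendix D. Proofs for small models

*Proof of Theorem 3.* Let $\theta$ minimize the convex problem, with state $u$, and let $n_j=\dim\mathcal U_j$. Fix $M\ge1$. Partition $\Omega$ by grid-aligned cubes of side $L_j=h_j\lceil Mr_j/h_j\rceil$, and let $\theta_j$ be the block averages of $\theta$.

Consider the block-wise constant $\psi$ with values in $[0,1]$ that satisfy
$$\int(\psi-\theta_j)=0,\qquad\int(\psi-\theta_j)\,\mathbb Ce(u):e(v)=0\quad\text{for all }v\in\mathcal U_j+\mathbb Ru .$$
They form a polytope containing $\theta_j$. Let $\psi_j$ be a vertex. It is admissible, and it equals zero or one on all but at most $n_j+2$ blocks. Put
$$q_j=\alpha_1(\theta)-\alpha_1(\theta_j)+\alpha_1(\psi_j)-a_j,\qquad a_j=\alpha(\rho_j).$$
The total variation of $\psi_j$ is at most $C/L_j$. Assumption 1 therefore gives $\|\rho_j-\psi_j\|_{L^1}\le C/M+o(1)$. Also $\theta_j\to\theta$ in $L^1$, and $\alpha=\alpha_1$ at zero and one. Consequently
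$$|q_j|\le2,\qquad\limsup\|q_j\|_{L^1}\le C(M^{-1}+cM^d).$$

By construction, $f(v)=\int(a_j+q_j)\mathbb Ce(u):e(v)$ for all $v\in\mathcal U_j+\mathbb Ru$. Maximize pointwise over $e(v)$, and then use the case $v=u$. This gives
$$m_j(\psi_j)\le\int\frac{(a_j+q_j)^2}{a_j}|e(u)|^2\le J_c+\frac3{\rho_l}\int|q_j||e(u)|^2 .$$
Since $|e(u)|^2$ is integrable, the last term is eventually below $\epsilon$ if we take $M$ large and then $c$ small. The final assertion follows by applying this to subsequences. ∎

*Proof of Lemma 2.* Taking $\tau=\mathbb C\xi/\beta$ in (3) gives
$$W(\theta,\xi)\le\alpha_1(\theta)|\xi|^2-\beta^{-2}\theta(1-\theta)g(\mathbb C\xi).$$
If $J_c=J_0$, a minimizer $\theta$ of $\bar J$ therefore also minimizes the convex problem. Testing (4) with its convex state $u$ forces $\theta(1-\theta)g(\mathbb Ce(u))=0$ almost everywhere. By (2), the stress is singular on the gray set. This proves the first assertion.

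In Example 1, the uniform density gives the bound on $J_c$. For the bound on $J_0$, reflect any set $E$ with $|E|\le V$ across the faces of the box to obtain a periodic composite. By symmetry, its corrector $w$ for the mean strain $\sigma I$ has zero normal component on every face. Hence $\sigma x+w\in\mathcal U$ and $f(w)=0$. Proposition 1 and the equality case of (5) give
$$\mathcal C(\alpha(1_E))\ge|\Omega|\max_\sigma\{2d\sigma-d^2\kappa a_*(\bar\theta)\sigma^2\}=\frac{|\Omega|}{\kappa a_*(\bar\theta)}.$$
Finally, $a_*<\alpha_1$ on $(0,1)$. ∎

## Appendix E. Verification for bilinear elements

We first bound the grayness of a filtered design from below. Angle brackets denote averages over a period.

**Lemma 6.** *Let $\psi:\mathbb Z^2\to[0,1]$ be periodic, let $F$ be an even probability kernel, and let $\rho=F*\psi$. Then*
$$\langle\rho(1-\rho)\rangle\ge\sum_k(1-\hat F^2)|\hat\psi|^2,\qquad\langle\rho(1-\rho)^2\rangle\ge\sum_k(G_0-\hat G\hat F)|\hat\psi|^2 .$$

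*Proof.* The first inequality follows from $\langle\rho\rangle=\langle\psi\rangle\ge\langle\psi^2\rangle$ and Parseval's identity.

For the second, set $\chi=1-\psi$ and expand $(F*\chi)^2\,\big(F*(1-\chi)\big)$ as a triple sum of nonnegative terms. Keep the terms with exactly two distinct indices. Their average is
$$\sum_{z\ne0}K(z)\big\langle T(\chi,\chi(\cdot+z))\big\rangle,$$
where $K(z)=\sum_iF(i)^2F(i+z)$ and $T(a,b)=a^2(1-b)+2ab(1-a)$. The kernel $K$ is even, and
$$T(a,b)+T(b,a)=(a-b)^2+3ab(2-a-b)\ge(a-b)^2 .$$
The sum is thus at least $\frac12\sum_zK(z)\langle(\Delta_z\psi)^2\rangle$. Since $\hat K=\hat G\hat F$, Parseval's identity finishes the proof. ∎

*Proof of Lemma 3.* We verify (P). Let $Q_j\subset Q$ be grid squares that exhaust $Q$. Extend $\psi_j|_{Q_j}$ periodically and convolve with $F_j$ to obtain $\rho_j^\#$, with grayness $\gamma_j^\#$. Assumption 1 gives $\|\rho_j^\#-\rho_j\|_{L^2(Q_j)}\to0$. Let $\theta_j$ be the element averages of $\theta$, and put $\zeta_j=\theta_j-\rho_j^\#$.

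We compute in grid units, with Fourier modes of element fields evaluated at element centers. A nodal mode of amplitude $\hat w$ has element-mean gradient of amplitude $i\hat w\otimes m$, where
$$m=2\big(\sin\tfrac{k_1}2\cos\tfrac{k_2}2,\ \cos\tfrac{k_1}2\sin\tfrac{k_2}2\big),\qquad|m|^2=4(x+y-2xy).$$
Its mixed second derivative has squared amplitude $16xy|\hat w|^2$. Exact integration over an element gives the energy
$$\mu|m|^2|\hat w|^2+(\lambda+\mu)|m\cdot\hat w|^2+\tfrac43(c_L+\mu)xy|\hat w|^2\le c_L\Lambda|\hat w|^2,$$
where $\Lambda=|m|^2+4\omega xy\ge2\omega(x+y)$. Note that $|m|^2/\Lambda=1-D$ and $D\le(x+y)/2$.

Define a periodic bilinear function $w_j^\#$ by $\hat w=-i\hat\zeta_j\tau m/(c_L\Lambda)$ for $k\ne0$, taking the real part. Since $|\tau m|^2\ge c_Lg(\tau)|m|^2$,
$$\big\langle2\zeta_j\tau:e(w_j^\#)-|e(w_j^\#)|^2\big\rangle\ge g(\tau)\sum_{k\ne0}(1-D)|\hat\zeta_j|^2=g(\tau)\Big(\langle\zeta_j^2\rangle-\sum_kD|\hat\rho_j^\#|^2\Big)+o(1).\tag{18}$$
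The last step uses $\langle\zeta_j\rangle\to0$ and $\sum D|\hat\theta_j|^2\to0$. The latter follows from $D\le(x+y)/2$ and the continuity of translations in $L^2$.

Return to physical units. The functions $w_j^\#$ are bounded in $H^1$. They tend to zero in $L^2$, because the multiplier has order $-1$ and each fixed Fourier coefficient of $\zeta_j$ tends to zero.

Let $w_j$ be the nodal interpolant of $\varphi_jw_j^\#$, where the cutoffs $\varphi_j$ increase to one sufficiently slowly in $Q$. Then $e(w_j)=\varphi_je(w_j^\#)+o(1)$ in $L^2$. The cutoff does not increase the quadratic term in (18). It changes the linear term by $o(1)$, since $\zeta_j$ is bounded. So (18) also holds for $w_j$.

For $p=3$ we have $t(\rho)\ge(1+\rho)/(1+\rho+\rho^2)\ge1-\rho/3$. Thus $t(\rho)-g_*\ge s+c_p(1-\rho)$ for every $p$. Lemma 6 and (7) give
$$\big\langle(t(\rho_j^\#)-g_*-\delta)\gamma_j^\#\big\rangle\ge g_*\sum_kD|\hat\rho_j^\#|^2 .$$
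Together with (2), (17) and (18), this proves (P).

For near-minimizers, Lemma 5 gives $\int\gamma_j\to0$. The hypothesis $\eta<1$ and (11) show that jumps between neighboring elements tend to zero in $L^2$. Lemma 4 with $H_j=h_j$ then gives $(J_j-m_j)(\psi_j)\to0$. ∎

*Proof of Theorem 4.* The hypothesis on $\eta$ holds for the Helmholtz filter with $\eta=1/2$, by the factor $B$ in (9). It holds for a fixed cone with $R>h$ because adjacent kernels overlap.

In plane stress, $g_*=(1+\nu)/2$ and $\omega=(3-\nu)/6$. As $\nu$ increases, $s$ decreases and $g_*D$ increases. It therefore suffices to treat $\nu=0.3$, where $s=1/60$, $g_*=13/20$ and $\omega=9/20$. Condition (7) becomes
$$N-39D\hat F^2\ge60\delta(1-\hat F^2),\qquad N:=1-\hat F^2+20(G_0-\hat G\hat F).\tag{19}$$

**(a)** If $x=1$ or $y=1$, then $\hat F=0$ and (19) is immediate. Otherwise put
$$S'=\frac x{1-x}+\frac y{1-y},\qquad A=4(r/h)^2+\frac13\ge\frac53 .$$
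Formula (8) gives $1/\hat F\ge1+AS'$. Also $D\le\omega xy/(x+y-2xy)\le\omega S'/4$, so $39D\le4.39S'$. Since $\hat G\le G_0$,
$$N/\hat F^2\ge(2+20G_0)AS' .$$
The kernel has second moment $A$ in grid units. Its nine central sites therefore carry mass at least $1-A/4$, and $G_0\ge(1-A/4)_+^2/9$. The function $A\big(2+\frac{20}9(1-A/4)_+^2\big)$ is increasing and exceeds $4.59$ at $A=5/3$. Hence $N-39D\hat F^2\ge0.04N$, which gives (19).

**(b)** Let $F_0,F_1,F_2$ be the center, edge and corner weights. Put $S=x+y\in[0,2]$ and $Y=x+y-2xy$. Then
$$\hat F=1-4F_1S-8F_2Y,\qquad D\le\frac{9S}{80-31S},$$
$$N=(1-\hat F)(1+\hat F+20G_0)+20\hat F\,(4F_1^2S+8F_2^2Y).$$
Since $1-\hat F^2\le CS$, it suffices to prove $N-39D\hat F^2\ge cS$ for some $c>0$.

*Case $1.15\le R/h\le\sqrt2$.* Here $F_2=0$, $F_1\in[3/35,0.135]$ and $G_0=1-8F_1+20F_1^2\ge0.28$. It suffices to show that
$$\Phi(S)=4F_1\big[1+20G_0+(1+20F_1)\hat F\big](80-31S)-351\hat F^2$$
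is positive on $[0,2]$. Its $S^2$ coefficient is $16F_1^2(31(1+20F_1)-351)<0$, so we need only check the endpoints.

At $S=0$ we have $\Phi(0)=6400F_1(1.1-7F_1+20F_1^2)-351$. This is increasing in $F_1$ and exceeds $3$ at $F_1=3/35$. At $S=2$ we have $\hat F\in[-0.08,11/35]$, and the square bracket is at least $6.3$. So $\Phi(2)\ge38.8-34.7>0$.

*Case $\sqrt2\le R/h\le2$.* Here
$$F_0\in[0.239,0.461],\qquad F_1\in[0.119,0.135],\qquad F_2\in[0,0.071].$$
The symbol $\hat F$ is bilinear in $(x,y)$, and its corner values give $\hat F\ge-0.108$. If $\hat F<0$, then $N-39D\hat F^2\ge1-40\hat F^2>1/2$.

If $\hat F\ge0$, set $q=1-S/2\in[0,1]$. Then $Y\ge qS$ and $\hat F\le0.05+0.95q$. We also have $D\hat F\le9S/80$ and $4F_1+80F_1^2\ge1.6$. Therefore
$$N-39D\hat F^2\ge S\big[(4F_1+8F_2q)(1+20G_0)-2.8(0.05+0.95q)\big].$$
The bracket is affine in $q$ and exceeds $0.2$ at $q=0$. At $q=1$, use
$$4F_1+8F_2\ge1.46-2F_0,\qquad1+20G_0\ge2.13+20F_0^2\ge13F_0 .$$
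The concave function $13F_0(1.46-2F_0)$ exceeds $3$ at both ends of the range of $F_0$. The bracket is thus at least $0.2$ throughout.

**(c)** Let $\psi_j$ be an admissible checkerboard. Here $F_1\le3/65$, and the interior densities are $\frac12(1\pm(1-8F_1))$. The mean stiffness $\bar a$ satisfies
$$\bar a\ge\frac{1+3(41/65)^2}8>0.274,\qquad\text{whereas}\quad a_*(1/2)=1-\frac1{2\beta-0.65}<0.261 .$$

An alternating sign pattern is orthogonal to both first derivatives of each interior bilinear basis function. We claim that $\int(a_j-\bar a)\operatorname{div}v_j\to0$ for every bounded sequence $v_j\in\mathcal U_j$. Fix a cutoff $\varphi$. The function $\varphi v_j$ differs from its nodal interpolant by $o(1)$ in $H^1$, so it contributes $o(1)$. By Rellich's theorem and $a_j\rightharpoonup\bar a$, the remainder $(1-\varphi)v_j$ contributes at most $C\|1-\varphi\|+o(1)$. This proves the claim.

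Apply the claim to the discrete states $v_j$, and use $|e(v)|^2\ge\kappa(\operatorname{div}v)^2$:
$$m_j(\psi_j)=\int a_j\Big(\frac2{\bar a}\operatorname{div}v_j-|e(v_j)|^2\Big)+o(1)\le\frac{|\Omega|}{\kappa\bar a}+o(1).$$
By Lemma 2, $|\Omega|/(\kappa\bar a)<J_0$. The spaces are not faithful. ∎

## References

1. G. Allaire. *Shape Optimization by the Homogenization Method.* Springer, 2002.
2. G. Allaire and R. V. Kohn. Optimal bounds on the effective behavior of a mixture of two well-ordered elastic materials. *Quart. Appl. Math.* 51, 1993.
3. M. P. Bendsøe and O. Sigmund. Material interpolation schemes in topology optimization. *Arch. Appl. Mech.* 69, 1999.
4. B. Bourdin. Filters in topology optimization. *Int. J. Numer. Methods Eng.* 50, 2001.
5. Y. Choi, G. Oxberry, D. White and T. Kirchdoerfer. Accelerating design optimization using reduced order models. arXiv:1909.11320, 2019.
6. A. Díaz and O. Sigmund. Checkerboard patterns in layout optimization. *Struct. Optim.* 10, 1995.
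7. I. Fonseca, S. Müller and P. Pedregal. Analysis of concentration and oscillation effects generated by gradients. *SIAM J. Math. Anal.* 29, 1998.
8. C. Gogu. Improving the efficiency of large scale topology optimization through on-the-fly reduced order model construction. *Int. J. Numer. Methods Eng.* 101, 2015.
9. D. K. Gupta, M. Langelaar and F. van Keulen. QR-patterns: artefacts in multiresolution topology optimization. *Struct. Multidiscip. Optim.* 58, 2018.
10. Z. Hashin and S. Shtrikman. A variational approach to the theory of the elastic behaviour of multiphase materials. *J. Mech. Phys. Solids* 11, 1963.
11. B. S. Lazarov and O. Sigmund. Filters in topology optimization based on Helmholtz-type differential equations. *Int. J. Numer. Methods Eng.* 86, 2011.
12. R. Lipton. A saddle-point theorem with application to structural optimization. *J. Optim. Theory Appl.* 81, 1994.
13. T. H. Nguyen, G. H. Paulino, J. Song and C. H. Le. A computational paradigm for multiresolution topology optimization (MTOP). *Struct. Multidiscip. Optim.* 41, 2010.
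14. I. P. A. Papadopoulos. Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity. arXiv:2211.04249, 2022.
15. O. Sigmund and J. Petersson. Numerical instabilities in topology optimization. *Struct. Optim.* 16, 1998.
16. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.
17. M. Tyburec, M. Stingl and S. Ma. Towards realizable free material optimization via energy bound hierarchy. arXiv:2602.23180, 2026.
18. M. Yano, T. Huang and M. J. Zahr. A globally convergent method to accelerate topology optimization using on-the-fly model reduction. arXiv:2004.05756, 2020.
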